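# An elementary analysis of the generalized Yoshida–Kitaev and Petz-like decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utsumi and Nakata constructed two decoding circuits for an arbitrary finite-dimensional channel with a known unitary dilation. They proved that, if the reference and the environment decouple with error $\epsilon$, both circuits recover quantum information with error at most $\sqrt\epsilon+\delta$ after $O(\beta^{-1}\log(2/\delta))$ steps. Here $\beta$ is determined by the dimensions and by the smallest non-zero eigenvalue of the reference–environment state. We give a short, self-contained proof of both theorems, for the same circuits, with the same error and complexity bounds and a smaller constant in the number of steps. The proof uses neither the theorems of quantum singular value transformation nor any imported approximation of the sign function. We run the first half of the circuit forward from the input and the second half backward from the target, and arrange that both halves apply the same polynomial in one Hermitian operator. The difference between the input and the target lies in the negative spectral subspace of that operator, so a polynomial that is small there suffices. An elementary integral supplies it.

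## 1 Introduction

Quantum information sent through a noisy channel can be recovered when the environment learns almost nothing about it. This decoupling principle underlies a standard proof of the quantum capacity theorem [1]. It obtains the decoder from Uhlmann's theorem, which does not say how to build a circuit.

Yoshida and Kitaev found an explicit circuit for the Hayden–Preskill model [2]. Utsumi and Nakata extended it to arbitrary channels, obtaining the *generalized Yoshida–Kitaev (YK) decoder* and the *Petz-like decoder* [3]. Both circuits alternate phase rotations about two projectors. The difficulty is that they must amplify many components of an entangled state at once, all with the same final phase. Ordinary fixed-point search [4] does not control these phases. The proof in [3] therefore determines the singular vectors of the product of the projectors, and then invokes the quantum singular value transformation (QSVT) [5] with a polynomial approximation of the sign function [6, 7].

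Later work has clarified the first of these steps. The Petz recovery isometry is a polar factor [8, 9], and Zhao and Xu used this to identify the ideal limit of the two decoders with the Petz map [8]. Burri expressed the entanglement fidelity of that map through the complementary channel [10], and Uhlmann transformations have also been implemented as polar factors [11]. The circuit analyses in [8, 11] still rest on the QSVT and on sign approximation, which account for most of the length of a complete proof. This leads us to ask: *can the performance of the decoders be established directly, without these two tools?*

In this paper, we show that it can. Let $\Pi_1,\Pi_2$ be the two projectors, let $|\psi\rangle$ and $|\xi\rangle$ be the input and target states, and put $X=\Pi_1+\Pi_2-\mathbb I$. The argument has three parts.

1. The vector $|\psi\rangle-|\xi\rangle$ contains only eigenvectors of $X$ with eigenvalues in $[-1,-\beta]$.
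2. For every polynomial $p$ obeying one normalization identity, there are phases for which the circuit $W$ satisfies
$$\big\|W|\psi\rangle-|\xi\rangle\big\|=\big\|p(X)(|\psi\rangle-|\xi\rangle)\big\|.$$
3. Integrating a power of the Dirichlet kernel gives such a $p$ that is small on $[-1,-\beta]$.

The identity in the second part compares vectors, so relative phases need no separate treatment. Beyond basic linear algebra, calculus and gate constructions, we use only the fundamental theorem of algebra.

Section 2 fixes the setting. Section 3 states the theorems and compares the proof with earlier ones. Section 4 contains the whole proof, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

All systems consist of finitely many qubits. Superscripts indicate systems, $d_A$ is the dimension of $A$, and $A'$ and $\hat A$ are copies of $A$. Identity operators are often suppressed. The complex conjugate $L^*$ is taken in the computational basis. We write
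$$|\Phi\rangle^{AA'}=d_A^{-1/2}\sum_a|a\rangle|a\rangle,\qquad \Phi=|\Phi\rangle\langle\Phi|,\qquad \pi^A=\mathbb I^A/d_A.$$

The Euclidean, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The trace distance between two pure states is at most the Euclidean distance between their vectors, and it does not increase under a partial trace.

The circuit complexity $\mathcal C(\cdot)$ counts one- and two-qubit gates. As in the count made in [3], ancilla counts exclude any work qubits internal to the given circuit for the dilation of the channel.

### 2.2 The setting

Let $\mathcal F^{AB\to D}$ be the encoding followed by the noise. The message $A$ is maximally entangled with a reference $R$. The system $B$ is maximally entangled with the receiver's system $B'$, and $d_B=1$ describes the unassisted case. Fix a Stinespring isometry of $\mathcal F$,
$$V^{AB\to ED}=U_{\mathcal F}|0\rangle^F,$$
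where $U_{\mathcal F}$ is a unitary on $ABF=ED$ known to the receiver. Before decoding, the global state is
$$|\omega\rangle^{REDB'}=V|\Phi\rangle^{AR}|\Phi\rangle^{BB'}.$$
Let $\lambda_{\min}$ be the smallest non-zero eigenvalue of its marginal $\omega^{RE}$. The *decoupling condition* is that some state $\tau^E$ satisfies
$$\|\omega^{RE}-\pi^R\otimes\tau^E\|_1\le\epsilon. \tag{1}$$
The *recovery error* of a decoder $\mathcal D^{DB'\to R'}$ is
$$\Delta(\mathcal D|\mathcal F)=\tfrac12\big\|\mathcal D(\omega^{RDB'})-\Phi^{RR'}\big\|_1 .$$

### 2.3 The common form of the decoders

Each decoder of [3] is specified by a system $Y$ containing $R'E'$ and by two isometries
$$J_1:DB'\to Y,\qquad J_2:R'E'\to Y,$$
where $J_2$ merely appends a fixed pure state. For $m=1,2$, let
$$\Pi_m=J_mJ_m^\dagger,\qquad W_m(\theta)=e^{i\theta(2\Pi_m-\mathbb I)}.$$
For odd $t$ and $\phi\in(-\pi,\pi]^t$, define
$$W_{t,\phi}=W_2(\phi_t)W_1(\phi_{t-1})\cdots W_1(\phi_2)W_2(\phi_1), \tag{2}$$
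$$G_{t,\phi}=W_{t,\phi}\otimes|+\rangle\langle+|^H+W_{t,-\phi}\otimes|-\rangle\langle-|^H, \tag{3}$$
where $H$ is one qubit. The decoder applies $J_1$, prepares $|0\rangle^H$, applies $G_{t,\phi}$, and discards everything except $R'$.

## 3 Main results

### 3.1 Generalized YK decoder

The generalized YK decoder $\mathcal D_{t,\phi}$ has $Y=DD'E'R'$ and
$$J_1=(V^{A'B'\to E'D'})^*|\Phi\rangle^{A'R'},\qquad J_2=|\Phi\rangle^{DD'}. \tag{4}$$

**Theorem 1 (Error and cost of the generalized YK decoder).** *Assume the decoupling condition (1). For every $\delta\in(0,1)$ and every odd integer*
$$t\ge\frac{15}{2}\sqrt{\frac{d_D}{d_B\lambda_{\min}}}\,\log_2\frac{16}{\delta},$$
*there is $\phi\in(-\pi,\pi]^t$ such that*
$$\Delta(\mathcal D_{t,\phi}|\mathcal F)\le\sqrt\epsilon+\delta .$$
*The decoder can be implemented with $O\big(t(\mathcal C(U_{\mathcal F})+\ell)\big)$ gates and $O(\ell)$ ancilla qubits, where $\ell=\log_2(d_D^2d_E/d_B)$.*

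### 3.2 Petz-like decoder

The Petz-like decoder $\tilde{\mathcal D}_{t,\phi}$ has $Y=E'R'\hat F\hat BB'$ and
$$J_1=U_{\mathcal F}^\dagger|\Phi\rangle^{\hat EE'},\qquad J_2=|0\rangle^{\hat F}|\Phi\rangle^{\hat BB'}, \tag{5}$$
where $U_{\mathcal F}$ acts on $R'\hat B\hat F=\hat ED$.

**Theorem 2 (Error and cost of the Petz-like decoder).** *Assume the decoupling condition (1). For every $\delta\in(0,1)$ and every odd integer*
$$t\ge\frac{15}{2}\sqrt{\frac{d_E}{d_A\lambda_{\min}}}\,\log_2\frac{16}{\delta},$$
*there is $\phi\in(-\pi,\pi]^t$ such that*
$$\Delta(\tilde{\mathcal D}_{t,\phi}|\mathcal F)\le\sqrt\epsilon+\delta .$$
*The decoder can be implemented with $O\big(t(\mathcal C(U_{\mathcal F})+\ell)\big)$ gates and $O(\ell)$ ancilla qubits, where $\ell=\log_2(d_Dd_E^2/d_A)$.*

Theorems 4 and 5 of [3] have $16e\log(2/\delta)$ in place of $\frac{15}2\log_2(16/\delta)$. Since
$$\tfrac{15}{2}\log_2(16/\delta)\le30\log_2(2/\delta)<16e\ln(2/\delta),$$
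Theorems 1 and 2 imply them in full, whether their logarithm is binary or natural.

### 3.3 Comparison with earlier proofs

To our knowledge, the shortest previously available route to these bounds combines the polar description of [8] with the QSVT, a sign approximation, and the Powers–Størmer inequality [12]. The table shows what replaces each step.

| Task | Earlier route | This paper |
|---|---|---|
| Relating the input to the target | Schmidt bases and a symmetry argument [3], or a polar decomposition [8] | The eigenvalue relation (8) |
| Describing the circuit | Two-dimensional invariant subspaces [5, 8], or the cosine–sine decomposition [13] | $X$ acts as one projector on the range of the other |
| Making a polynomial realizable | The completion theorem for polynomials bounded on $[-1,1]$, with parity constraints [5] | Pairing the roots of a polynomial that is non-negative on $\mathbb R$ |
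| Bounding the degree | Error function, Bessel expansion and Lambert $W$ estimates [6, 7], or other approximation theorems [8, 13] | The bound $\lvert\sin k\alpha\rvert\le1$ and one integral |

Several ingredients come from earlier work.

- The target state and the use of the Powers–Størmer inequality are from [3], and our gate count follows [3, 5]. Equation (6) below is the block-encoding relation underlying [3, 8].
- The induction in Lemma 3 is a version of the degree-lowering step of quantum signal processing [5, 14].
- Phase lists that change sign under reversal were studied systematically by Rossi and Chuang [15]. Mizuta and Fujii gave a related recursive construction for the sign function [16].
- The operator $\Pi_1+\Pi_2-\mathbb I$ is classical in the theory of two projections [17].
- Powers of the Dirichlet kernel are generalized Jackson kernels [18]. Solving a normalization identity by integrating a kernel and then factoring is familiar from orthogonal wavelet filters [19].

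Our contribution is the reduction through the identity (11), together with a polynomial for which that identity applies directly. The circuit is still a QSVT circuit, but its analysis no longer needs the general theory. No result from the works listed above is assumed in Section 4.

## 4 Proofs

We prove both theorems together. Set
$$c=\begin{cases}\sqrt{d_B/d_D}&\text{for the generalized YK decoder},\\[2pt] \sqrt{d_A/d_E}&\text{for the Petz-like decoder},\end{cases}\qquad \beta=c\sqrt{\lambda_{\min}}.$$
In both cases the hypothesis on $t$ reads $t\ge\frac{15}{2\beta}\log_2(16/\delta)$.

Throughout, $X=\Pi_1+\Pi_2-\mathbb I$. This Hermitian operator satisfies $X\ge-\mathbb I$. It acts as $\Pi_2$ on the range of $\Pi_1$, and as $\Pi_1$ on the range of $\Pi_2$.

### 4.1 The input and target states

Write $V_{\mu\nu,ab}=\langle\mu|^E\langle\nu|^DV|a\rangle^A|b\rangle^B$. Define a vector $|\Gamma\rangle$ and an operator $M:R'E'\to DB'$ by
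$$|\Gamma\rangle=\sum_{a,\mu}|a,\mu\rangle^{RE}|a,\mu\rangle^{R'E'},\qquad \langle\nu,b|M|a,\mu\rangle=\frac{V_{\mu\nu,ab}}{\sqrt{d_Ad_B}}.$$
Then $|\omega\rangle=M|\Gamma\rangle$. Hence $\omega^{RE}=(M^\dagger M)^{\mathsf T}$, and so $M^\dagger|\omega\rangle=\omega^{RE}|\Gamma\rangle$.

The entry $\langle\nu,b|J_1^\dagger J_2|a,\mu\rangle$ equals $V_{\mu\nu,ab}/\sqrt{d_Ad_D}$ for the isometries (4), and $V_{\mu\nu,ab}/\sqrt{d_Bd_E}$ for the isometries (5). Thus, for both decoders,
$$J_1^\dagger J_2=cM. \tag{6}$$

Define the input state, the target state, and an operator on $RE$ by
$$|\psi\rangle=J_1|\omega\rangle,\qquad|\xi\rangle=J_2\sqrt{\omega^{RE}}\,|\Gamma\rangle,\qquad S=c\sqrt{\omega^{RE}}.$$
The two states lie in the ranges of $\Pi_1$ and $\Pi_2$, respectively, and both have marginal $\omega^{RE}$. Since $J_1$, $J_2$ and $M$ do not act on $RE$, Eq. (6) gives
$$\begin{aligned}
X|\psi\rangle&=\Pi_2|\psi\rangle=cJ_2M^\dagger|\omega\rangle=S|\xi\rangle,\\
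X|\xi\rangle&=\Pi_1|\xi\rangle=cJ_1M\sqrt{\omega^{RE}}\,|\Gamma\rangle=S|\psi\rangle .
\end{aligned} \tag{7}$$
Subtracting, we obtain
$$X(|\psi\rangle-|\xi\rangle)=-S(|\psi\rangle-|\xi\rangle). \tag{8}$$

The operators $X$ and $S$ commute, and both states lie in the support of $S$, where $S\ge\beta$. Expanding (8) in a common eigenbasis shows that $|\psi\rangle-|\xi\rangle$ contains only eigenvectors of $X$ with eigenvalues in $[-1,-\beta]$. Here $\beta\le1$, because $\beta\le\|S|\xi\rangle\|=\|\Pi_2|\psi\rangle\|$. As $|\psi\rangle-|\xi\rangle$ has norm at most $2$, every polynomial $p$ satisfies
$$\big\|p(X)(|\psi\rangle-|\xi\rangle)\big\|\le2\max_{\beta\le x\le1}|p(-x)|. \tag{9}$$

### 4.2 Meeting in the middle

Call a complex polynomial $p$ *admissible* if
$$(1+x)|p(x)|^2+(1-x)|p(-x)|^2=2\qquad\text{for all }x\in\mathbb R. \tag{10}$$

**Lemma 3 (Phases from an admissible polynomial).** *Let $p$ be admissible of degree at most $n$, and let $t>2n$ be odd. There is $\phi\in(-\pi,\pi]^t$ such that, for any two orthogonal projectors $\Pi_1,\Pi_2$ and any vectors $|\psi\rangle,|\xi\rangle$ in their respective ranges,*
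$$\big\|W_{t,\pm\phi}|\psi\rangle-|\xi\rangle\big\|=\big\|p(X)(|\psi\rangle-|\xi\rangle)\big\|. \tag{11}$$

*Proof.* We first show, by induction on $n$, that there are $\theta_1,\dots,\theta_n\in(-\pi/2,\pi/2]$ and a scalar $\zeta$ of modulus one, all independent of the projectors and vectors, such that
$$p(X)|\psi\rangle=\zeta\,U_1|\psi\rangle,\qquad U_1=\underbrace{\cdots W_2(\theta_3)W_1(\theta_2)W_2(\theta_1)}_{n\text{ factors}}. \tag{12}$$
For $n=0$, Eq. (10) says that $p$ is a constant of modulus one.

Let $n\ge1$. Write $p=u+v$, where $u$ has the parity of $n$ and $v$ has the opposite parity, and put $w=u+xv$. Then
$$p(x)=w(x)+(1-x)v(x),\qquad(-1)^np(-x)=w(x)-(1+x)v(x).$$
The cross terms in (10) cancel, so admissibility is equivalent to
$$|w(x)|^2+(1-x^2)|v(x)|^2=1. \tag{13}$$
Let $w_n$ and $v_{n-1}$ be the coefficients of $x^n$ in $w$ and of $x^{n-1}$ in $v$. The coefficient of $x^{2n}$ in (13) gives $|w_n|=|v_{n-1}|$. Choose $\theta_n$ with $e^{-2i\theta_n}w_n=v_{n-1}$. The polynomial
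$$q=e^{-2i\theta_n}w+(1-x)v$$
then has degree at most $n-1$. It is admissible, since (13) does not depend on the phase of $w$.

Let $m=2$ if $n$ is odd and $m=1$ if $n$ is even. The vectors $X^j|\psi\rangle$, $j=0,1,\dots$, lie alternately in the ranges of $\Pi_1$ and $\Pi_2$. Therefore $\Pi_m$ fixes $u(X)|\psi\rangle$ and acts as $X$ on $v(X)|\psi\rangle$. This means that $\Pi_mp(X)|\psi\rangle=w(X)|\psi\rangle$, and hence
$$W_m(-\theta_n)\,p(X)|\psi\rangle=e^{i\theta_n}q(X)|\psi\rangle .$$
Multiplying by $W_m(\theta_n)$ and applying the induction hypothesis to $q$ proves (12).

Exchanging the two projectors leaves $X$ unchanged. So (12) also gives, with the same angles and the same $\zeta$,
$$p(X)|\xi\rangle=\zeta\,U_2|\xi\rangle,\qquad U_2=\cdots W_1(\theta_3)W_2(\theta_2)W_1(\theta_1).$$
The factors of $U_2^\dagger U_1$ alternate between the two projectors. By (2), this product equals $W_{t,\phi}$ for
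$$\phi=(\theta_1,\dots,\theta_n,-\theta_n,\dots,-\theta_1,0,\dots,0).$$
Consequently,
$$\big\|W_{t,\phi}|\psi\rangle-|\xi\rangle\big\|=\big\|U_1|\psi\rangle-U_2|\xi\rangle\big\|=\big\|p(X)(|\psi\rangle-|\xi\rangle)\big\|.$$

For the other sign, apply this identity to the complex conjugates of the projectors and vectors, and conjugate back. This replaces $\phi$ by $-\phi$ and $p(X)$ by $p(X)^\dagger$. The right-hand side is unchanged because $p(X)$ is normal. $\square$

### 4.3 An admissible polynomial that is small on one side

**Lemma 4 (One-sided filter).** *For $\beta\in(0,1]$ and $\delta\in(0,1)$, there is an admissible polynomial $p$ of degree $n$ such that*
$$2n<\frac{15}{2\beta}\log_2\frac{16}\delta,\qquad\max_{\beta\le x\le1}|p(-x)|\le\frac\delta2 .$$

*Proof.* Let $k$ be the least odd integer with $k\ge2\pi/\beta$. Put $r=\lceil\log_4(4/\delta)\rceil$ and $n=r(k-1)$. The bound on $n$ follows from
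$$k-1<\frac{2\pi+1}{\beta}<\frac{15}{2\beta},\qquad 2r<\log_2\frac{16}{\delta}.$$

The formula
$$f(\sin\alpha)=\frac{\sin k\alpha}{\sin\alpha}=1+2\sum_{j=1}^{(k-1)/2}\cos2j\alpha \tag{14}$$
defines a real even polynomial $f$ of degree $k-1$, since $\cos2j\alpha$ is a polynomial of degree $j$ in $1-2\sin^2\alpha$. Set
$$N=\int_0^1f(y)^{2r}dy,\qquad g(x)=\frac1{N(1+x)}\int_{-1}^xf(y)^{2r}dy .$$
The last integral vanishes at $x=-1$, so $g$ is a polynomial of degree $2n$. It is non-negative on all of $\mathbb R$, being the average of $f^{2r}/N$ between $-1$ and $x$. Its real roots thus have even multiplicity, and its other roots come in conjugate pairs. Keeping one root from each pair gives a polynomial $p$ of degree $n$ with $|p|^2=g$ on $\mathbb R$.

This $p$ is admissible: since $f$ is even,
$$(1+x)g(x)+(1-x)g(-x)=\frac1N\int_{-1}^xf^{2r}+\frac1N\int_x^1f^{2r}=2 .$$

It remains to bound $g(-x)$. Let $s=\sin\frac{\pi}{2k}$, so that $s\le\beta/4$. Every cosine in (14) decreases for $0\le\alpha\le\frac\pi{2k}$. Hence $f\ge f(s)=1/s$ on $[0,s]$, and $N\ge s^{1-2r}$. Equation (14) also gives $|f(y)|\le1/y$ on $(0,1]$. For $\beta\le x<1$, it follows that
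$$g(-x)=\frac{\int_x^1f(y)^{2r}dy}{N(1-x)}\le\frac{s^{2r-1}x^{2-2r}}{1-x}\int_x^1\frac{dy}{y^2}=\Big(\frac sx\Big)^{2r-1}\le4^{1-2r}\le\frac{\delta^2}4 .$$
The case $x=1$ follows by continuity. $\square$

### 4.4 Proof of Theorems 1 and 2

*Recovery error.* Take $p$ from Lemma 4. The hypothesis on $t$ gives $t>2n$, so Lemma 3 supplies $\phi$. By (9) and (11), we have $\|W_{t,\pm\phi}|\psi\rangle-|\xi\rangle\|\le\delta$. The definition (3) then yields
$$\big\|G_{t,\phi}|\psi\rangle|0\rangle-|\xi\rangle|0\rangle\big\|^2=\frac12\sum_\pm\big\|W_{t,\pm\phi}|\psi\rangle-|\xi\rangle\big\|^2\le\delta^2. \tag{15}$$

Now let $\sigma=\pi^R\otimes\tau^E$ and $|\xi_0\rangle=J_2\sqrt\sigma\,|\Gamma\rangle$. Since $J_2$ only appends a fixed state, the marginal of $|\xi_0\rangle$ on $RR'$ is exactly $\Phi^{RR'}$.

We compare $|\xi\rangle$ with $|\xi_0\rangle$ by the argument of Powers and Størmer [12]. Put $L_\pm=\sqrt{\omega^{RE}}\pm\sqrt\sigma$. Then
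$$\omega^{RE}-\sigma=\tfrac12(L_+L_-+L_-L_+),\qquad L_+\ge\pm L_- .$$
If $\{|j\rangle\}$ is an orthonormal eigenbasis of $L_-$ with eigenvalues $l_j$, these relations and (1) give
$$\big\||\xi\rangle-|\xi_0\rangle\big\|^2=\|L_-\|_2^2=\sum_jl_j^2\le\sum_j|l_j|\langle j|L_+|j\rangle=\sum_j\big|\langle j|(\omega^{RE}-\sigma)|j\rangle\big|\le\epsilon. \tag{16}$$

By (15) and (16), the global output $G_{t,\phi}|\psi\rangle|0\rangle$ is within Euclidean distance $\sqrt\epsilon+\delta$ of $|\xi_0\rangle|0\rangle$. Tracing out everything except $RR'$ bounds the recovery error by $\sqrt\epsilon+\delta$.

*Circuit complexity.* Each isometry has the form $J_m=T_m|0\rangle^{Z_m}$ for a register $Z_m$ and a unitary $T_m$ on $Y$. The unitary prepares a maximally entangled state and, for $m=1$, then applies $U_{\mathcal F}^*$ or $U_{\mathcal F}^\dagger$. Using $d_Ad_Bd_F=d_Ed_D$, the registers and the value of $\ell$ are as follows.

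| Decoder | $Z_1$ | $Z_2$ | $\ell$ |
|---|---|---|---|
| Generalized YK | $A'R'F'$ | $DD'$ | $\log_2(d_Ad_Fd_D)$ |
| Petz-like | $\hat EE'$ | $\hat F\hat BB'$ | $\log_2(d_Bd_Fd_E)$ |

Each $Z_m$ has at most $2\ell$ qubits. Conjugating or inverting a circuit preserves its size, so $T_m$ and $T_m^\dagger$ cost $O(\mathcal C(U_{\mathcal F})+\ell)$ gates.

The unitary $G_{t,\phi}$ is a product of $t$ factors $\exp\big(i\phi_j(2\Pi_m-\mathbb I)\otimes\sigma_x^H\big)$, where $\sigma_x=|+\rangle\langle+|-|-\rangle\langle-|$. To implement one factor, apply $T_m^\dagger$ and record in a flag qubit whether $Z_m$ is all zero. Then apply the corresponding two-qubit rotation to the flag and $H$, erase the flag, and apply $T_m$. A chain of Toffoli gates computes the flag with $O(\ell)$ gates and $O(\ell)$ reusable work qubits.

Including the initial $J_1$, the decoder uses $O\big(t(\mathcal C(U_{\mathcal F})+\ell)\big)$ gates. Its ancillas are $Z_1$, $H$, the flag and the work qubits, which number $O(\ell)$ in total. $\square$

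## 5 Summary and outlooks

We have proved the performance theorems of Utsumi and Nakata for both of their decoders, under their hypotheses and with a smaller sufficient number of steps. The error analysis sees the two decoders only through the constant in $J_1^\dagger J_2=cM$. Phase coherence follows from the symmetry of $\Pi_1+\Pi_2-\mathbb I$ under exchange of the projectors. The required polynomial comes from one integral.

The phases depend only on $\beta$, $\delta$ and $t$. They are obtained by factoring the explicit polynomial $g$ and running the recursion of Lemma 3. We have not optimized the constant $15/2$ or studied the numerical stability of this procedure. It would be interesting to find admissible one-sided filters of the same order whose phases have a closed form, as they do in ordinary fixed-point search [4].
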